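# Level repulsion and the smallest gaps in the localized phase on random regular graphs with Cauchy disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level correlations far below the mean level spacing are studied for the Anderson model with Cauchy disorder on a random regular graph (RRG) with $N$ sites and fixed connectivity $m+1\ge3$. We consider all energies and disorder strengths at which the Abou-Chacra–Anderson–Thouless localization criterion holds strictly. The results involve one exponent $\mu\in(0,1)$, which tends to 1 at the transition and to 0 at strong disorder. We prove that the Green function between two random sites is typically $N^{-1/\mu+o(1)}$, and that level repulsion sets in at this scale. The two-level correlation function, averaged over a window of width $\omega=N^{-a}$, tends to 1 for $1<a<1/\mu$ and equals $\omega N^{1/\mu+o(1)}$ for $1/\mu\le a\le1/\mu+1/2$. The line $\mu=1/2$ therefore divides the localized phase in two. In an energy interval where $\mu<1/2$, the mean number of gaps of order $N^{-2}$ has its Poisson value. In an interval where the minimum of $\mu$ exceeds $1/2$, the mean number of gaps below $N^{-a}$ passes from infinity to zero at $a=1+1/(2\min\mu)$. This exponent interpolates between the Poisson value 2 and the value 3/2 of the Gaussian orthogonal ensemble (GOE).

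## I. INTRODUCTION

Level statistics is a standard way to distinguish localized from delocalized spectra. On the scale of the mean spacing $\Delta\sim1/N$, localized levels form a Poisson process [1,2]. In a finite sample, however, tunneling between localization centers splits levels on some finer scale. On a Euclidean lattice the typical splitting is exponentially small in the linear size. It is thus far below $N^{-2}$, the smallest gap of a Poisson spectrum. On an RRG, distances are of order $\ln N$ and the splitting is a power of $N$, so the two scales can compete.

Tikhonov and Mirlin [3] analyzed eigenfunction and level correlations on RRG in the metal and at criticality. They argued that at the critical point strong repulsion is confined to frequencies below a scale $\omega_N$, smaller than $\Delta$ by a power of $\ln N$. In the localized phase their saddle-point treatment gives uncorrelated levels. This suggests a question that does not seem to have been posed for this model: *what becomes of $\omega_N$ in the localized phase, and when does it fall below the smallest Poisson gap?*

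The closest physical results are the following. Resonant pairs enhance the overlap of localized eigenfunctions by a disorder-dependent power of frequency [4]. Rizzo, Tarzia and Vecchiarelli [5] related that power to the second root of the linearized cavity equation, which is the exponent $\mu$ used below. Broadly distributed couplings between distant sites also underlie effective random-matrix descriptions of RRG [6]. For interacting spin chains, a repulsion scale far below the level spacing was discussed in Ref. [7], and a crossover of the minimal gap away from its Poisson value was observed numerically in Ref. [8].

On the rigorous side, Geisinger [9] proved Poisson statistics on the scale $\Delta$ on regular graphs in certain localized regimes. Mobility edges at large connectivity were established in Ref. [10]. Below $\Delta$, the available tool is Minami's inequality [1]. It bounds the two-level function by a constant and so does not detect repulsion.

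The goal of this work is to answer the question for Cauchy disorder, at every connectivity and arbitrarily close to the transition. Specifically:

(i) We determine the power of $N$ that governs the coupling between two random sites.

(ii) We show that the two-level function is Poissonian above this scale. Below it the function is linear in frequency, up to factors $N^{o(1)}$, at least until it has dropped to $N^{-1/2}$.

(iii) We locate a threshold inside the localized phase at which the mean number of the smallest gaps ceases to be Poissonian.

We use the solvability of Cauchy averages [11], fractional moments [12], local resampling combined with the Ward identity [13], subharmonicity in the spirit of Herman [14], and an exploration borrowed from first-passage percolation [15]. Two further ingredients are needed. Lemma 3 controls destructive interference between paths, and Lemma 4 is a version of Minami's inequality that sees repulsion.

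Section II defines the model and states the results. Section III treats the coupling between distant sites, and Sec. IV the spectral correlations. Section V is a summary.

## II. MODEL

### A. Definitions

Let $A$ be the adjacency matrix of a uniformly random simple graph on $N$ sites with fixed degree $d=m+1\ge3$. We study $H=A+V$, where the on-site energies $V_x$ are independent with density
$$\rho(V)=\frac{W}{\pi(V^2+W^2)} .$$
Write $G(z)=(H-z)^{-1}$ and $z=E+\mathrm i\eta$. Let $\gamma$ be the root of $\gamma=-(E+\mathrm iW+m\gamma)^{-1}$ with $\operatorname{Im}\gamma>0$. The density of states of the Bethe lattice is $\nu(E)=-\pi^{-1}\operatorname{Im}(E+\mathrm iW+d\gamma)^{-1}$.

Eliminating the side branches of a path in the Bethe lattice leaves independent diagonal entries $\xi_j$. Their density $p$ is Cauchy, with center $-E-(m-1)\operatorname{Re}\gamma$ and half-width $W+(m-1)\operatorname{Im}\gamma$. Let $D(\xi_1,\dots,\xi_k)$ be the determinant of the tridiagonal matrix with this diagonal and unit hopping. Define
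$$\lambda(s)=m\lim_{k\to\infty}\big(\mathbb E|D(\xi_1,\dots,\xi_k)|^{-s}\big)^{1/k},\qquad 0<s<1. \tag{1}$$

**Lemma 1.** The limit exists. The function $\ln\lambda$ is convex and strictly decreasing in $s$, and continuous in $(E,W)$. Moreover, $m|\gamma|^s\le\lambda(s)\le C_s\,mW^{-s}$.

We call $(E,W)$ *localized* if $\lambda(s)<1$ for some $s<1$. This is the criterion of Ref. [16] in its fractional-moment form [17]. At a localized point, $\mu\in(0,1)$ is defined by
$$\lambda(\mu)=1. \tag{2}$$
(It is unrelated to the logarithmic exponent called $\mu$ in Ref. [3].) By Lemma 1, $\mu$ is continuous, tends to 1 at the boundary of the localized region in $W>0$, and tends to 0 as $W\to\infty$. For $|E|<2\sqrt m$ we have $m|\gamma|\to\sqrt m$ as $W\to0$, so weak disorder is not localized. At such energies $\mu$ therefore takes every value in $(0,1)$ as $W$ varies.

Let $n$ be the number of levels in $I=[E-\omega/2,E+\omega/2]$. Our observable is
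$$R_N(E,\omega)=\frac{\mathbb E\,n(n-1)}{(N\nu(E)\omega)^2}. \tag{3}$$
It is the non-singular part of the two-level correlation function, averaged over $I\times I$.

### B. Results

**Theorem.** Fix $m\ge2$ and Cauchy disorder of width $W$. Let $(E,W)$ be localized, and let $\omega=N^{-a}$.

(a) For two distinct uniformly chosen sites, $\ln|G(x,y;E)|/\ln N\to-1/\mu$ in probability.

(b) If $1<a<1/\mu$, then $R_N(E,\omega)\to1$.

(c) If $1/\mu\le a\le1/\mu+1/2$, then $R_N(E,\omega)=\omega N^{1/\mu+o(1)}$. For larger $a$, $R_N\le N^{-1/2+o(1)}$.

Statements (b) and (c) are uniform on compact sets of admissible $(E,a)$.

**Corollary.** Let $J$ be a compact interval of localized energies, of positive length. Let $\mathcal N(\delta)$ be the number of pairs of levels in $J$ at distance at most $\delta$.

(a) If $\mu<1/2$ on $J$, then $\mathbb E\,\mathcal N(\tau N^{-2})\to\tau\int_J\nu^2$ for every $\tau>0$, as for Poisson levels.

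(b) Suppose $\mu_J=\min_J\mu>1/2$, and put $g=1+1/(2\mu_J)$. For $a$ in a neighborhood of $g$,
$$\mathbb E\,\mathcal N(N^{-a})=N^{2(g-a)+o(1)} .$$
In particular, for every $\varepsilon>0$, all gaps in $J$ exceed $N^{-g-\varepsilon}$ with probability tending to one.

In the proofs we fix a localized energy $E_0$, put $\mu=\mu(E_0)$, and allow $E=E_N\to E_0$ and $a=a_N$ convergent. This gives the stated uniformity. We write $X\prec Y$ if $X\le N^\varepsilon Y$ for every $\varepsilon>0$ and all large $N$.

Section III uses the configuration model, in which half-edges are paired uniformly. It yields a simple graph with probability bounded below [18]. Upper bounds and statements of probability $1-o(1)$ therefore transfer to the RRG.

We also use the generalized Wegner–Minami inequality [1,19]: on any graph,
$$\mathbb E\,n(n-1)\cdots(n-k+1)\le(N|I|/W)^k . \tag{4}$$
For $|I|=O(1/N)$ it makes $\mathbb P(n\ge\ln N)$ smaller than any power of $N$.

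### C. Averaging over the disorder

To *open* a set of sites $S$ means to put $V_v=-\mathrm iW$ on $S$. The resulting resolvent is $G^S$, and $\mathbb E_S$ denotes the average over the potentials in $S$. Let $\eta>0$, and let $e_v$ be the unit vector at $v$.

The identity $\operatorname{Im}G^S=(G^S)^*(\eta+W1_S)G^S$ gives
$$\|1_SG^S1_S\|\le1/W,\qquad \|G^Se_v\|^2\le1/(W\eta)\quad(v\in S). \tag{5}$$

A polynomial $f$ in the entries of $G$ is bounded and analytic in each $V_v$ in the lower half-plane, and $\rho$ is the Poisson kernel. Hence, for $s>0$,
$$\mathbb E_Sf=f^S,\qquad \mathbb E_S\ln|f|\ge\ln|f^S|,\qquad \mathbb E_S|f|^s\ge|f^S|^s. \tag{6}$$

The variable $\zeta_v=1/(V_v+\mathrm iW)$ is uniform on a circle of diameter $1/W$ through the origin. Since $G(v,w)=\zeta_vG^v(v,w)/(\zeta_v+G^v(v,v))$, for $s<1$ we have
$$W^s\,\mathbb E_v|G(v,w)|^s\le\mathbb E_v|G(v,w)/\zeta_v|^s\le C_s|G^v(v,w)|^s. \tag{7}$$
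Applying this also at $w$ and using (5) bounds these moments by a constant.

All these facts remain true if other sites are already open, or carry any *absorbing* terms, meaning diagonal terms with nonpositive imaginary part.

### D. Paths and trees

*Proof of Lemma 1.* Put $a_k(s)=\mathbb E|D(\xi_1,\dots,\xi_k)|^{-s}$. Up to sign, $1/D$ is the end-to-end Green function of the path. Factorizing it at one site and averaging over that site gives $a_{k+l+1}\le Ca_ka_l$. Thus the limit exists, and $a_k\ge c(\lambda/m)^k$.

Convexity follows from Hölder's inequality. Continuity holds because Cauchy densities with nearby parameters have ratio uniformly close to 1. The lower bound on $\lambda$ follows by opening all sites, and the upper bound by averaging over them one at a time.

For $\operatorname{Im}\xi_j\le0$, define the amplitude
$$\mathcal A(\xi_1,\dots,\xi_k)=|D(-\mathrm i,\xi_1,\dots,\xi_k,-\mathrm i)|^{-1}\le1 .$$
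Moving the two end entries within a compact subset of the lower half-plane changes $\mathcal A$ by a bounded factor. By (6) and (7),
$$\mathbb E\,\mathcal A(\xi_1,\dots,\xi_k)^s\asymp a_{k+2}(s). \tag{8}$$
Since $\mathcal A\le1$, the function $\lambda$ is nonincreasing. It will be strictly decreasing once $\ln\lambda$ is strictly convex on $(1/2,1)$.

The ratios $r$ of successive determinants form a Markov chain, and $a_k$ is generated by the kernel $K_s(r,r')=p(r'+1/r)|r'|^{-s}$. On $L^2(|r|^{-2\alpha}dr)$ its squared Hilbert–Schmidt norm is
$$\iint|X|^{2\alpha-2}p(r'-X)^2|r'|^{2\alpha-2s}\,dX\,dr',$$
which is finite for $1/2<\alpha<(1+2s)/4$. The function $K_s1$ lies in this space, and integration against $p(r)|r|^{-s}$ is a bounded functional on it. By Jentzsch's theorem [20], $\lambda(s)/m$ is a simple dominant eigenvalue with positive left and right eigenfunctions. Call the right one $f_s$.

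Apply the Cauchy–Schwarz inequality to $K_{(s+s')/2}\sqrt{f_sf_{s'}}$. Equality would require $|r|^{-s}f_s\propto|r|^{-s'}f_{s'}$. The eigenvalue equations would then give $f_s\propto f_{s'}$, which is impossible for $s\ne s'$. Pairing the strict inequality with the left eigenfunction proves strict convexity. ∎

**Lemma 2.** Let $\mu<s<1$. There are $\varrho<1$ and $C$ with the following property, for all $z$ in the upper half-plane near $E_0$. Take a tree of depth $k$ with branching $m$, whose root $o$ has $m$ or $d$ children, with arbitrary absorbing terms at the leaves. Then every leaf $v$ satisfies
$$\mathbb E|G(o,v)|^s\le C(\varrho/m)^k .$$

*Proof.* Averaging over $V_v$ removes $v$ at the cost of a constant. By (6), the moment only grows if all imaginary parts on the diagonal, including $\eta$, are replaced by independent real Cauchy variables of the same half-widths. The uniform moment bounds justify this passage to the real axis.

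Cauchy laws are preserved by sums and inversion. The remaining Green function is therefore $\pm1/D$ with independent Cauchy entries. Their parameters are given by branch Green functions at $z+\mathrm iW$, and they stay in a compact set. By the Combes–Thomas estimate, the influence of the leaves on these parameters decays exponentially with distance. Hence all but boundedly many entries have density at most $(1+\varepsilon)p$, and the others have density at most $Cp$. Now use $\lambda(s)<1$. ∎

## III. COUPLING BETWEEN DISTANT SITES

### A. From path counting to the RRG

We begin with a heuristic estimate, which is not used in the proofs. Two random sites are joined on average by $m^k/N$ paths of length $k$. Summing over $k$ and using (2), about $u^{-\mu}/N$ of these paths have amplitude above $u$. The strongest one thus has amplitude $N^{-1/\mu}$. Two points need proof: that loops do not alter this count, and that different paths rarely cancel.

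For $x\ne y$, let $\hat G$ be the resolvent with $x$ and $y$ deleted. Put $\varphi_x=e_x-\hat GAe_x$, define $\varphi_y$ likewise, and let $\Phi=(\varphi_x,\varphi_y)$. The Schur complement formula gives
$$G|_{xy}=(\operatorname{diag}(V_x,V_y)-\Sigma)^{-1},\qquad (Ge_x,Ge_y)=\Phi\,G|_{xy}, \tag{9}$$
where $\Sigma=(z-A+A\hat GA)|_{xy}$. Neither $\Sigma$ nor $\Phi$ depends on $V_x,V_y$, and
$$\Sigma(z)-\Sigma(z')=(z-z')\,\Phi(z')^T\Phi(z). \tag{10}$$
The *coupling* between the two sites is $t=\Sigma_{xy}$.

In the next two propositions, $N^{-a_0}\le\eta\le1/N$ with $a_0$ arbitrary but fixed.

**Proposition 1.** For $\mu<s\le1$, we have $\mathbb E|G(x,y;z)|^s\prec1/N$.

**Proposition 2.** Uniformly in $\omega>0$,
$$\mathbb E\min\{1,\ \omega\|\varphi_x\|_1/|t|\}\prec\omega N^{1/\mu}+N^{-1/2}.$$

### B. Cutting out a tree

Suppose that a set $B$ spans a forest, and that its $L$ outgoing edges end at $L$ distinct sites. Call this set of sites $\Lambda$, and let $i^-\in B$ be the neighbor of $i\in\Lambda$. Let $M$ be the resolvent with $B$ removed and $\Lambda$ opened, and put
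$$\kappa=\max_{i\ne j\in\Lambda}|M(i,j)| .$$
The matrix $M$ is determined by the *outside data*: the graph and the potentials off $B\cup\Lambda$.

On $B\cup\Lambda$, the resolvent $G$ depends on the outside only through the block $M_\Lambda$. Replacing this block by its diagonal defines $G_0$. By the identity preceding (5), $G_0$ is the resolvent of the forest $B\cup\Lambda$ with absorbing terms at the leaves.

For $v\in B\cup\Lambda$, put $c(v,i)=\delta_{vi}-G(v,i^-)-G(v,i)/\zeta_i$, and define $c_0$ from $G_0$ in the same way. Then
$$G(v,w)=\sum_{i\in\Lambda}c(v,i)M(i,w)\qquad(w\notin B), \tag{11}$$
$$G(v,w)-G_0(v,w)=\sum_{i\ne j}c(v,i)M(i,j)c_0(w,j)\qquad(w\in B\cup\Lambda). \tag{12}$$
Equation (11) is the resolvent identity, and it shows that $c=GM_\Lambda^{-1}$. Equation (12) then follows from $G-G_0=G[(\operatorname{diag}M_\Lambda)^{-1}-M_\Lambda^{-1}]G_0$. Both formulas allow open sites, where $1/\zeta=0$. They also apply with $B$ deleted, if the term $G(v,i^-)$ is omitted.

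By (7), $c$ and $c_0$ have bounded conditional moments of every order below 1. For bounded $B$, Eq. (12) therefore gives *decoupling*. As $\kappa\to0$, we have $G-G_0\to0$ in probability and $c-c_0\to0$ in $L^s$ for $s<1$, uniformly in the outside data.

If $L$ is even, we can join the sites of $\Lambda$ in pairs $(i,i')$. The result is a configuration model on $N-|B|$ sites with $L/2$ uniformly chosen marked edges, restricted to the event that their endpoints are distinct. Let $M'$ be its resolvent with $\Lambda$ opened, and let $A'$ be the adjacency matrix of the new edges. From $M=M'+MA'M'$ and (5),
$$|M(i,w)|\le|M'(i,w)|+W^{-1}|M'(i',w)|+\kappa\sum_{j\in\Lambda}|M'(j,w)|. \tag{13}$$
The projection $\Pi$ on $\{i,i'\}$ commutes with $A'$, so on $\Lambda$ we have $[M,\Pi]=(1+MA')[M',\Pi](1+A'M)$. For $j\in\Lambda\setminus\{i,i'\}$ this gives
$$|M(i,j)|\le C\sum_{k\in\{i,i'\}}\ \sum_{l\in\Lambda\setminus\{i,i'\}}|M'(k,l)|. \tag{14}$$
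For any given $i\ne j$ we may choose a pairing that separates them.

### C. Upper bound: proof of Proposition 1

*Step 1: a recursion.* Let $\mu<s<1$ and $F(N)=\mathbb E|G^y(x,y)|^s$. By (6) and (7), $F\asymp\mathbb E|G(x,y)|^s$ and $F\le C$. Keep $y$ open, and let $B$ be the ball of radius $R$ about $x$. Then $L=dm^R$ is even. Except with probability $C_R/N$, Sec. III B applies and $y\notin B\cup\Lambda$.

Lemma 2, with (6) and (7), gives $\mathbb E|c_0(x,i)|^s\le C(\varrho/m)^R$ conditionally on the outside data. By decoupling, $c$ obeys the same bound when $\kappa\le\delta$, for some $\delta=\delta(R)$. We also require $L\delta^s\le1$.

By (11), (13) and (6), the event $\kappa\le\delta$ contributes at most $C\varrho^RF(N')$, where $N'=N-|B|$ and $C$ is independent of $R$. For a large fixed $R$ we obtain
$$F(N)\le\tfrac14F(N')+\frac{C_R}N+C\sum_{i\in\Lambda}\mathbb E\big[|M(i,y)|^s1_{\kappa>\delta}\big]. \tag{15}$$
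This holds for all $z$ near $E_0$.

*Step 2: broadening $\eta_0=K/N$.* Bound $1_{\kappa>\delta}$ by $(\kappa/\delta)^s$, and use (13) and (14). The last term of (15) is then bounded by finitely many terms
$$C_R\,\mathbb E|M'(j,y)M'(k,l)|^s,$$
where $k$ and $l$ lie on different marked edges. Since $M'$ is symmetric, we may assume that $l$ is not on the edge of $j$.

By (6), the average only grows if just $j,k,y$ are left open. Given the graph and these three sites, $l$ equals any particular site with probability at most $C/N$. The second bound in (5) shows that averaging over $l$ produces a factor $C(N\eta_0)^{-s/2}$. Using (6) once more, each term is at most $C_RK^{-s/2}F(N')$.

For large $K$ we get $F(N)\le F(N')/2+C/N$. The same inequality holds, at the same $z$, for all sizes between $N/2$ and $N$. Iteration gives
$$\mathbb E|G(x,y;E'+\mathrm i\eta_0)|^s\le C/N\qquad\text{for all }E'\text{ near }E_0. \tag{16}$$

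*Step 3: smaller broadening.* Let $\psi_k$ be a real normalized eigenvector with $|E_k-E'|\le\eta_0$. Test $\operatorname{Im}G(E'+\mathrm i\eta_0)$ on the vector of signs of $\psi_k$. Since $|G|\le1/\eta_0$, this gives
$$\|\psi_k\|_1^2\le2\eta_0\sum_{v,w}|G(v,w)|\le2\eta_0^s\sum_{v,w}|G(v,w)|^s .$$
With (16) and (4), we obtain
$$\mathbb E\sum_{|E_k-E'|\le\eta_0}\|\psi_k\|_1^2\le CN^{1-s}\ln N. \tag{17}$$

For $\eta\le\eta_0$,
$$|G(x,y;E'+\mathrm i\eta)-G(x,y;E'+\mathrm i\eta_0)|\le\sum_k\frac{\eta_0|\psi_k(x)\psi_k(y)|}{|E_k-E'-\mathrm i\eta|\,|E_k-E'-\mathrm i\eta_0|}.$$
Average this over $x\ne y$ and over $|E'-E|\le\eta_0$. The $k$th term becomes at most
$$CN^{-1}\ln N\,\|\psi_k\|_1^2\,(1+N|E_k-E|)^{-2}.$$
Use (17) for levels near $E_0$, and $\|\psi_k\|_1^2\le N$ for the others. The expected sum is $O(N^{-s}\ln^2N)$. By (16), also $\mathbb E|G(x,y;E'+\mathrm i\eta_0)|=O(N^{-s})$.

The average over $E'$ can be removed, because shifting all potentials by at most $\eta_0$ changes their joint density by at most $e^{K/W}$. Taking $s$ close to 1 proves the proposition for exponent 1.

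*Step 4: conclusion.* By (14), (6) and Step 3,
$$\mathbb E\,\kappa\prec1/N\qquad\text{whenever }|B|=O(\ln N). \tag{18}$$
Since $|M(i,y)|\le1/W$, the last term of (15) is now $\prec1/N$. Iterating (15) proves the proposition for all $s\in(\mu,1)$. ∎

### D. Interference between paths

The next lemma converts lower bounds on short steps into a lower bound on the full coupling. It needs no information about competing paths.

**Lemma 3.** On any graph, let $x=v_0,v_1,\dots,v_k=y$ be distinct sites of a set $S$. For $0<\theta<1$ and $\eta>0$,
$$\mathbb E_S\Big(\frac{\|\varphi_x\|_1}{|t|}\Big)^\theta\le C^{|S|}\,\frac{\sum_{v\in S}\sum_w|G^S(v,w)|^\theta}{\prod_{j=1}^k|G^S(v_{j-1},v_j)|^\theta},$$
where $C$ depends only on $\theta$ and $W$.

*Proof.* Consider the $S\times S$ matrix $\operatorname{diag}(\zeta_v)+G^S|_S$. Let $Q$ be its determinant and $T$ its inverse, and write $T(v,w)=P_{vw}/Q$. The polynomials $Q$ and $P_{vw}$ are affine in each $\zeta$, and $P_{vw}$ does not involve $\zeta_v$ or $\zeta_w$.

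For $v\ne w$ we have $G(v,w)=-\zeta_v\zeta_wT(v,w)$. By (6),
$$\mathbb E_S\ln|T(v,w)|\ge\ln|G^S(v,w)|-C .$$
Also $Q=\prod_v\zeta_v\cdot\det(H-z)/\det(H^S-z)$. The Poisson formula therefore gives $\mathbb E_S\ln|Q|=-|S|\ln2W$.

For distinct $v,w,v'$, differentiating $T(v,v')$ in $\zeta_w$ gives
$$P_{vw}P_{wv'}=P_{vv'}\,\partial_{\zeta_w}Q-Q\,\partial_{\zeta_w}P_{vv'} .$$
Write $\zeta_w$ as an affine function of a uniform phase $\phi$, and use Jensen's formula $\mathbb E\ln|\alpha+\beta\phi|=\ln\max(|\alpha|,|\beta|)$. The identity yields a triangle inequality,
$$\mathbb E_S\ln|T(v,v')|\ge\mathbb E_S\ln|T(v,w)|+\mathbb E_S\ln|T(w,v')|-C .$$
Iterating it along the sites $v_j$, we find
$$\mathbb E_S\ln|P_{xy}|\ge\sum_j\ln|G^S(v_{j-1},v_j)|-C|S| .$$

As a polynomial in the phases, $P_{xy}$ thus has a coefficient of modulus at least $C^{-|S|}\prod_j|G^S(v_{j-1},v_j)|$. Apply $\mathbb E|\alpha+\beta\phi|^{-\theta}\le C\max(|\alpha|,|\beta|)^{-\theta}$ to one phase at a time, following that coefficient. This gives
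$$\mathbb E_S|P_{xy}|^{-\theta}\le C^{|S|}\prod_j|G^S(v_{j-1},v_j)|^{-\theta}. \tag{19}$$

Finally, evaluate (9) with $x$ and $y$ open. By (5),
$$\frac{|\varphi_x(w)|}{|t|}\le\frac{|G^{xy}(x,w)|+|G^{xy}(y,w)|}{W|G^{xy}(x,y)|}.$$
Let $S'=S\setminus\{x,y\}$. Each entry $G^{xy}(v,w)$ is a ratio of two determinants. The denominator is $\det(\operatorname{diag}\zeta+G^S)|_{S'}$ and cancels. The numerator is the determinant of the same matrix bordered by row $v$ and column $w$ of $G^S$. For $(v,w)=(x,y)$ it equals $\pm P_{xy}$. For $v\in\{x,y\}$, Hadamard's inequality and (5) bound it by $C^{|S|}\|1_SG^Se_w\|$. Sum the $\theta$th powers over $w$ and use (19). ∎

### E. Lower bound: proof of Proposition 2

Fix $0<s<\mu<\theta<1$. We then choose $\varepsilon$ small, $R$ large and $r$ large, in this order. Constants without subscripts do not depend on these three parameters.

*Step 1: the amplitude of a segment.* Let $\mathcal A=\mathcal A(\xi_1,\dots,\xi_R)$ at the energy $E_0$. We claim that, for large $R$, there is $u\le u_0=e^{-cR}$ with
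$$m^R\,\mathbb P(\mathcal A>u)\ge u^{-s}. \tag{20}$$
Otherwise,
$$m^R\,\mathbb E\mathcal A^\mu\le\mu\int_0^{u_0}u^{\mu-s-1}du+u_0^{\mu-\theta}\,m^R\,\mathbb E\mathcal A^\theta .$$
Since $\lambda(\theta)<1$, the right side tends to zero as $R\to\infty$ if $c$ is small. The left side is bounded below, by (8) and $a_k(\mu)\ge cm^{-k}$. This proves (20).

A *segment* is a path of $R$ sites, each carrying $m-1$ side trees of $r$ generations. Eliminating these finite trees at the energy $E_0$ gives diagonal entries $\xi^0_j$. Call the segment *favorable* if $\mathcal A(\xi^0)>u$. As $r\to\infty$, the density of $\xi_j^0$ tends to $p$. For large $r$, the probability $P_*$ of being favorable therefore satisfies $m^{R+3}P_*\ge u^{-s}$.

*Step 2: a chain from $x$ to $y$.* A *block* is a tree of $h=r(R+4)$ generations hanging from a half-edge. It has $m^h$ exit half-edges. The path to an exit consists of $r$ periods, each made of three spacer sites and a segment, followed by $r$ more spacer sites. The side trees of these segments are disjoint and lie inside the block.

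Call an exit favorable if its $r$ segments are. The mean number of favorable exits is $b=m^hP_*^r\ge2u^{-sr}$. Put
$$n_0=\lceil\varepsilon\log_mN\rceil,\qquad n_1=\Big\lceil\frac{\ln N}{2\ln(b/2)}\Big\rceil,\qquad\ell=2rn_1 .$$

A *chain* consists of two halves, starting at $x$ and at $y$ and joined by an edge. Each half has $n_0$ spacer sites followed by $n_1$ block traversals. The chain includes the side trees of its $\ell$ segments. All its sites must be distinct, and all its segments favorable. The bounds $2u^{-sr}\le b\le m^h$ give, for large $N$,
$$\frac{\log_mN}{R+4}\le\ell\le\frac{C\ln N}R,\qquad u^{-\ell}\le C_rN^{1/s}. \tag{21}$$
The expected number of chains is at most
$$Cm^{2n_0}b^{2n_1}/N\le C_rN^{2\varepsilon}2^\ell. \tag{22}$$

We next show that a chain exists with probability at least $1-N^{-1/2}$. The balls of radius $n_0$ about $x$ and $y$ are disjoint trees, except with probability $O(N^{2\varepsilon-1})$. Explore blocks from both sides in parallel, keeping $\lceil N^\varepsilon(b/2)^k\rceil$ favorable exits on each side after round $k$. Abandon a block as soon as it meets a site already seen.

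Only $O(N^{1/2+\varepsilon})$ sites are revealed. Each block is therefore abandoned with conditional probability $o(1)$, and this destroys at most one other exit. The number of favorable exits of a block is bounded. By Hoeffding's inequality, each round fails with probability at most $\exp(-c_rN^\varepsilon)$. At the end each side has at least $N^{1/2+\varepsilon}$ free exits. No exit is paired across with probability at most $\exp(-cN^{2\varepsilon})$.

By a union bound, it now suffices to estimate the average in Proposition 2 *conditionally on a specified chain*, and to multiply by (22). Let $B$ be the set of sites of this chain. Under the conditioning, different segments remain independent and the other potentials are unchanged. The remaining half-edges are paired uniformly. The size $|B|=O(\ln N)$ is even, so $L$ is even. Section III B applies except with probability $\prec1/N$.

*Step 3: most segments keep their amplitude.* In the forest that defines $G_0$, the side trees carry extra leaves from $\Lambda$, and the energy is $z$. Let $\xi$ be the resulting diagonal entries of a segment. Call the segment *intact* if $\mathcal A(\xi)\ge u/2$.

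Attaching the leaves changes the Green function at the root $o$ of a side tree by $-\sum_iG_{\rm without}(o,i^-)G_{\rm with}(i,o)$. By Lemma 2 and the Cauchy–Schwarz inequality, this change has unconditioned moment of order $\theta/2$ at most $C\varrho^r$, uniformly in the outside data. Moreover, $z\to E_0$, the variables $\xi^0$ are tight, $\mathcal A$ is continuous, and $P_*\ge m^{-R-3}$.

Given the outside data, the favorable segments therefore fail to be intact independently, each with probability at most $q$. Here $q$ is as small as we wish for large $r$ and $N$. More than $\ell/R$ segments fail with probability at most $2^\ell q^{\ell/R}$. By (21), we can make this at most $1/N$.

*Step 4: application of Lemma 3.* Fix a set $\mathcal D$ of at most $\ell/R$ segments. There are at most $2^\ell$ choices. Let $S$ consist of $x$, $y$, the spacer sites, the path sites of the segments in $\mathcal D$, and all off-path neighbors of these sites. Then
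$$|S|\le C(\varepsilon+1/R)\ln N .$$

Let $v_0,\dots,v_k$ be the path sites of $S$ all of whose neighbors lie in $S$. Two consecutive ones are either adjacent, or separated by a spacer, a segment outside $\mathcal D$, and another spacer.

In the forest, $G_0^S(v_{j-1},v_j)$ equals $\pm1/D$ along the connecting path. At the two ends and at these spacers, every branch leaving that path starts at an open site. By (5), the corresponding diagonal entries lie in a fixed compact subset of the lower half-plane. Hence $|G_0^S(v_{j-1},v_j)|\ge c$ for adjacent sites, and $|G_0^S(v_{j-1},v_j)|\ge cu$ across an intact segment.

The moment bounds on $c$ and $c_0$ survive the conditioning. Each involves the potentials of at most one segment, and dropping its conditioning costs a factor $1/P_*$. Thus (12), (18) and the Cauchy–Schwarz inequality give
$$\mathbb E\,|G^S(v_{j-1},v_j)-G_0^S(v_{j-1},v_j)|^{\theta/2}\prec N^{-\theta/2}.$$
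Combining this with Step 3, except with probability $2^\ell N^{-\theta/2+\varepsilon}$ at least one of the events
$$\mathcal E_{\mathcal D}:\qquad\prod_j|G^S(v_{j-1},v_j)|\ge c^{|S|}u^\ell$$
occurs.

The event $\mathcal E_{\mathcal D}$ does not depend on the potentials in $S$. Drop the conditioning on the segments in $\mathcal D$, at the cost $P_*^{-\ell/R}\le C^\ell$. The potentials in $S$ are now independent Cauchy variables, so Lemma 3 applies.

The numerator in that lemma has mean $\prec1$. For $w\in B$ this follows from (7). For $w\notin B$ it follows from (11), (13), (6) and Proposition 1 with exponent $\theta$.

Using $\min\{1,X\}\le X^\theta$, (21) and (22), we arrive at
$$\mathbb E\min\{1,\ \omega\|\varphi_x\|_1/|t|\}\le N^{C(\varepsilon+1/R)}\big[(\omega N^{1/s})^\theta+N^{-\theta/2}\big].$$
By monotonicity it suffices to treat $N^{-1/2}\le\omega N^{1/\mu}\le1$. Take $s$ close to $\mu$ and $\theta$ close to 1, and then take $\varepsilon$ and $1/R$ small. ∎

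## IV. SPECTRAL CORRELATIONS

### A. A Minami inequality that detects repulsion

Two levels coupled by $t$ cannot approach each other much more closely than $|t|$. One therefore expects $R_N\sim\mathbb P(|t|<\omega)$. The next lemma makes the upper bound precise.

**Lemma 4.** On any graph, with $\eta=\omega/2$ and $z=E+\mathrm i\eta$,
$$\mathbb P(n\ge2)\le C\omega^2\sum_{x\ne y}\mathbb E\min\{1,\ \omega\|\varphi_x\|_1/|t|\}.$$

*Proof.* Let $Y=\|\varphi_x\wedge\varphi_y\|$. By (10), $\det\operatorname{Im}\Sigma=\eta^2Y^2$. By (9),
$$\det\operatorname{Im}G|_{xy}=\frac{\eta^2Y^2}{|\det(\operatorname{diag}(V_x,V_y)-\Sigma)|^2}.$$
Two successive Lorentzian integrations, as in Ref. [1], give
$$\iint\det\operatorname{Im}G|_{xy}\,dV_x\,dV_y=\frac{\pi^2\eta Y}{\sqrt{\eta^2Y^2+|t|^2}}. \tag{23}$$

Consider the symmetric matrix $U=\eta^2\,G\wedge G$, indexed by pairs $\sigma=\{x,y\}$. Put $w_\sigma=\|Ue_\sigma\|^2$. Then
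$$w_\sigma=\eta^2\det\operatorname{Im}G|_{xy}\le|U(\sigma,\sigma)|,\qquad Ue_\sigma=U(\sigma,\sigma)\,\varphi_x\wedge\varphi_y .$$
The inequality uses $|\det(X+\mathrm iX')|\ge\det X'$ for real symmetric $X$ and $X'>0$.

Let $\mathcal B$ be the set of pairs with $\|Ue_\sigma\|_1\ge1/4$. By the Schur test, the restriction of $U$ to the complement of $\mathcal B$ has norm at most $1/4$. If $n\ge2$, then
$$\tfrac12\le\|U\|\le\tfrac14+2\Big(\sum_{\sigma\in\mathcal B}w_\sigma\Big)^{1/2}.$$
For $\sigma\in\mathcal B$,
$$Y^2=\frac{w_\sigma}{|U(\sigma,\sigma)|^2}\le\frac1{|U(\sigma,\sigma)|}\le4\|\varphi_x\|_1\|\varphi_y\|_1 .$$
It follows that
$$1_{n\ge2}\le64\sum_\sigma w_\sigma\,1\{Y\le\|\varphi_x\|_1+\|\varphi_y\|_1\}.$$
The last indicator does not depend on $V_x,V_y$. Averaging with (23) proves the lemma. ∎

Lemma 4, Proposition 2 and (4) give $R_N\prec\omega N^{1/\mu}+N^{-1/2}$. This proves both upper bounds in part (c) of the Theorem.

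### B. Reduction to two levels

Put $\delta_0=(1/\mu-1)/4$. At the real energy $E$, for each $\varepsilon>0$, the following hold with probability $1-o(1)$:
$$\begin{gathered}\|\hat G\|\le N^{1+\varepsilon},\qquad\|\varphi_x\|,\ \|\varphi_y\|,\ |\Sigma_{xx}|,\ |\Sigma_{yy}|\le N^\varepsilon,\\ |t|\le N^{-1/\mu+\varepsilon},\qquad|\varphi_x^T\varphi_y|\le N^{-\delta_0}.\end{gathered}\tag{24}$$

The first bound is (4) with $k=1$. The entries of $\Sigma$ and of $G|_{xy}$ are tight by (7). At $\eta=N^{-a_0}$, the bounds on $t$ and $\varphi$ follow from (9) and Proposition 1. For large $a_0$ they pass to the real axis by the bound on $\hat G$. The last bound follows from
$$t(E+\mathrm i\eta)-t(E)=\mathrm i\eta\,\varphi_x(E)^T\varphi_y(E+\mathrm i\eta),\qquad\eta=N^{-1-2\delta_0},$$
because $\|\varphi_y(E+\mathrm i\eta)-\varphi_y(E)\|\le\eta\|\hat G(E)\|\,\|\varphi_y(E)\|$.

In the same way, Proposition 2 and $\|\varphi_x\|_1\ge1$ give
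$$|t|\ge N^{-1/\mu-\varepsilon}\quad\text{with probability }1-o(1). \tag{25}$$
We have $G(x,y)=t\det G|_{xy}$, and both this determinant and its inverse are tight. Part (a) of the Theorem follows.

To count pairs of levels, we use the identity
$$n(n-1)=\sum_{x\ne y}\det1_I(H)|_{xy}. \tag{26}$$
Since $1_I(H)\le\omega\operatorname{Im}G(E+\mathrm i\omega/2)$, Eq. (23) bounds the average of each term over $V_x,V_y$ by $\omega^2/W^2$.

Suppose that (24) holds, with $\varepsilon$ small compared with $a-1$. Put $Z_x=\|\varphi_x\|^2\ge1$ and $Z=\operatorname{diag}(Z_x,Z_y)$. Then $\hat G$ has no pole in $I$, and
$$\Phi(E')^T\Phi(E'')=Z+o(1)\qquad(E',E''\in I).$$
By (10), $\Sigma(E')=\Sigma(E)+(E'-E)(Z+o(1))$ on $I$. The window contains at most two levels. It contains two precisely when
$$\Sigma(E-\omega/2)\le\operatorname{diag}(V_x,V_y)\le\Sigma(E+\omega/2).$$
Their eigenvectors are $\psi_k=\Phi(E_k)\,\psi_k|_{xy}$. Orthonormality then gives $\det1_I(H)|_{xy}=(1+o(1))/(Z_xZ_y)$.

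Substitute $V_x=\Sigma_{xx}+\omega Z_x\alpha$ and $V_y=\Sigma_{yy}+\omega Z_y\beta$. The Jacobian cancels the factor $1/(Z_xZ_y)$, and we find
$$\mathbb E_{xy}\det1_I(H)|_{xy}=\omega^2\rho(\Sigma_{xx})\rho(\Sigma_{yy})\Big[\mathcal S\Big(\frac t{\omega\sqrt{Z_xZ_y}}\Big)+o(1)\Big]. \tag{27}$$
Here $\mathcal S(\tau)$ is the area of the set of $(\alpha,\beta)$ for which $\begin{pmatrix}\alpha&\tau\\\tau&\beta\end{pmatrix}$ has norm at most $1/2$. Thus $\mathcal S(\tau)\to1$ as $\tau\to0$, and $\mathcal S(\tau)\ge1/4$ for $|\tau|\le1/10$.

### C. The Poisson regime

Let $1<a<1/\mu$. Then $t/\omega\to0$ by (24), and (26) and (27) give
$$\nu^2R_N=\mathbb E\,\rho(\Sigma_{xx})\rho(\Sigma_{yy})+o(1).$$
Up to an error that vanishes in probability, $\rho(\Sigma_{xx})$ equals the bounded variable $\pi^{-1}\operatorname{Im}G^{xy}(x,x;E+\mathrm iN^{-a_0})$.

Take for $B$ the union of the balls of radius $R$ about $x$ and $y$. By (18) and decoupling, we may replace $G^{xy}$ by $G_0^{xy}$. Given the outside data, the two factors are then independent. By (6), their means are obtained by opening all sites of $B\cup\Lambda$. By the Combes–Thomas estimate, these means equal $\nu+O(e^{-cR})+o(1)$. Letting $N\to\infty$ and then $R\to\infty$ proves part (b).

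### D. The linear regime

It remains to prove the lower bound in part (c). We do so by tuning one potential until the paths from $x$ to $y$ cancel. Let $v$ be a uniformly chosen neighbor of $x$, and write $\Gamma=\hat G(v,v)=1/(V_v-\sigma_v)$. The variables $\sigma_v$, $\Gamma$ and $1/\Gamma$ are tight.

With all other data fixed, $\hat G$ is an affine function of $\Gamma$. So is $t$, with slope
$$t'=\varphi_x(v)\varphi_y(v)/\Gamma^2 .$$
Decoupling, with $B=\{x,y\}$ deleted, shows that $\hat G(v,v')\to0$ in probability for the other neighbors $v'$ of $x$. Hence $\varphi_x(v)=-\Gamma+o(1)$. Also $t=-\sum_{v'\sim x}\varphi_y(v')$. By (25), it follows that $|t'|\ge N^{-1/\mu-2\varepsilon}$ with probability at least $1/d-o(1)$.

Consequently, with probability at least $1/d-o(1)$, the data other than $V_v$ have three properties:

- $|t'|\ge N^{-1/\mu-2\varepsilon}$;
- $|\sigma_v|\le N^\varepsilon$;
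- the bounds (24) and $|\Gamma|\le N^\varepsilon$ hold with conditional probability at least $1/2$.

Fix such data. On the interval $|\Gamma|\le N^{4\varepsilon}$, the Cauchy density of $\Gamma$ lies between $N^{-C\varepsilon}$ and $N^{C\varepsilon}$. So (24) holds on a set of $\Gamma$ of length at least $N^{-C\varepsilon}$.

Every quantity in (24) is a polynomial in $\Gamma$ of degree at most two. By Lagrange interpolation, the bounds (24) hold on the whole interval with an extra factor $N^{C\varepsilon}$. For small $\varepsilon$, formula (27) is therefore valid there, and $|t'|\le N^{-1/\mu+C\varepsilon}$.

The lower bound on $|t'|$ places the zero of $t$ in $|\Gamma|\le2N^{3\varepsilon}$. Thus $|t|\le\omega/10$ on a part of the interval whose conditional probability is at least $N^{-C\varepsilon}\min\{1,\omega N^{1/\mu}\}$. Equations (26) and (27) give
$$R_N\ge N^{-C\varepsilon}\min\{1,\omega N^{1/\mu}\}.$$
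This completes the proof of the Theorem. ∎

### E. The smallest gaps

A pair of levels at distance $\delta<\omega$ lies in the window for a set of centers $E$ of length $\omega-\delta$. Integrate (3) over $J$, and bound the end effects by (4). This gives
$$2\int_0^\omega\mathbb E\,\mathcal N(\delta)\,d\delta=N^2\omega^2\Big[\int_J\nu^2R_N\,dE+O(\omega)\Big]. \tag{28}$$

If $\mu<1/2$ on $J$, part (b) of the Theorem applies at $\omega=\tau N^{-2}$. Since $\mathcal N$ is monotone, the limit of (28) can be differentiated in $\tau$. This proves part (a) of the Corollary.

Now let $\mu_J>1/2$ and $1/\mu_J<a<1/\mu_J+1/2$. By part (c) and the continuity of $\mu$, the bracket in (28) equals $N^{1/\mu_J-a+o(1)}$. Monotonicity gives
$$\mathbb E\,\mathcal N(N^{-a})=N^{2+1/\mu_J-2a+o(1)}.$$
The point $g=1+1/(2\mu_J)$ lies in this range of $a$ exactly when $1/2<\mu_J<1$. Markov's inequality gives the last assertion of the Corollary. ∎

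## V. SUMMARY

We have studied level correlations below the mean spacing on RRG with Cauchy disorder, wherever the localization criterion holds strictly. The main findings are as follows.

- The coupling between two random sites is typically $N^{-1/\mu+o(1)}$, where $\lambda(\mu)=1$. This is the continuation into the localized phase of the scale $\omega_N$ of Ref. [3]. Its exponent approaches that of the level spacing at the transition.

- On power-law scales between this one and the level spacing, the two-level function tends to its Poisson value. Below it the function is linear in frequency, up to factors $N^{o(1)}$, at least down to the value $N^{-1/2}$.

- The line $\mu=1/2$ is a sharp threshold for the mean number of the smallest gaps. On its strong-disorder side, that number is Poissonian on the scale $N^{-2}$. On the other side, the relevant scale is $N^{-1-1/(2\mu)}$. At the transition this reaches $N^{-3/2}$, the size of the smallest GOE gap [21], although the two-level function is still Poissonian just below the level spacing.

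For the smallest gap itself we have proved only the lower bound. Its sharpness is established for the mean number of gaps; a matching upper bound in probability would require a further argument, such as a second-moment estimate. We have not treated the critical point or the crossover function at $\omega\sim N^{-1/\mu}$.

The proofs rely on Cauchy disorder, but we expect the results to hold for other bounded densities. For the box distribution with $m=2$, the relation $\mu=2(1-\beta)$ of Ref. [5] and the tail exponent $\beta\approx0.784$ of the local density of states at $W=34$ [22] would place the threshold between $W_c\approx18.2$ and $34$. The line $\mu=1/2$ is also a single-particle counterpart of the minimal-gap crossover seen in spin chains [8]. In the present model it stays strictly inside the localized phase as $N\to\infty$.
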